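\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\DeclareMathOperator\conv{conv}

\begin{document}

\title{An optimal convexification of the barrier parameter problem for self-concordant barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An optimal convexification of the barrier parameter problem}
\institute{}
\maketitle

\begin{abstract}
Minimizing the parameter of a self-concordant barrier on a given cone is a non-convex problem. Pirau and Hildebrand proposed a convex relaxation and estimated numerically the parameter $\tilde\nu(\nu)=\nu+O((\nu-2)^2)$ guaranteed by a relaxed solution of value $\nu$. We show that after an exponential change of the unknown there is a linear relaxation with a closed-form guarantee $\nu^*(\nu)=\nu+O((\nu-2)^3)$. For every $\nu$, no pointwise change of the unknown gives a better guarantee. We also determine $\tilde\nu$ exactly: it exceeds $\nu^*$ for $2<\nu<2+2^{1/3}+2^{2/3}$ and equals $\nu^*$ for larger $\nu$. On power cones the quadratic error of the earlier relaxation really occurs. For large parameters, the optimal value can be of the order of the cube of the relaxed one.
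\end{abstract}

\section{Introduction}

Interior-point methods solve a conic program with the help of a barrier on the underlying cone $K\subset\mathbb R^n$. We assume throughout that $n\ge2$ and that $K$ is regular, that is, closed, convex, pointed, and with non-empty interior $K^o$.

\begin{definition}[\cite{NN}]
A \emph{barrier with parameter $\nu$} on $K$ is a $C^3$ function $F:K^o\to\mathbb R$ with positive definite Hessian which tends to $+\infty$ at $\partial K$ and satisfies, for all $x\in K^o$, $h\in\mathbb R^n$, $t>0$,
\[
F(tx)=F(x)-\nu\log t,\qquad |F'''(x)[h,h,h]|\le2(F''(x)[h,h])^{3/2}.
\]
\end{definition}

The iteration bounds of these methods grow like $\sqrt\nu$, so one wants barriers with parameter close to the infimum $\nu_{opt}(K)\ge2$. This infimum is known for few cones. They include the homogeneous cones \cite{GT} and, by a recent result of Zhang, Fu and Dai, the 3-dimensional power cones \cite{ZFD}. Lower bounds for general cones are given in \cite{H13,PH26}.

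A basic difficulty is that the barriers with a given parameter do not form a convex set. The parameter of convex combinations was considered by Hildebrand \cite{H22}. Pirau and Hildebrand \cite{PH} characterized barriers by the inclusion of their first three derivatives in a non-convex body $P_\nu\subset\mathbb R^3$. Replacing this body by its convex hull gives a relaxation whose value $\nu_{rel}$ obeys
\[
\nu_{rel}\le\nu_{opt}\le\tilde\nu(\nu_{rel}),\qquad\tilde\nu(\nu)=\min\{\nu'\mid\conv P_\nu\subset P_{\nu'}\}.
\]
They proved $\tilde\nu\ge(\nu+2)^2/8$, computed $\tilde\nu$ on a grid for $2.1\le\nu\le5.1$, and reported a loss $\tilde\nu-\nu=O((\nu-2)^2)$. The range they single out as relevant for low-dimensional cones is $\nu\lesssim4$.

Here we take a suitable power of $e^{-F}$ as the unknown. In this variable we give a relaxation by explicit linear inequalities, whose value $\nu_{lin}$ obeys
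\[
\nu_{lin}\le\nu_{opt}\le\nu^*(\nu_{lin}).
\]
The function $\nu^*(\nu)$ is defined by
\begin{equation}\label{nustar}
\frac{\nu^*-2}{\sqrt{\nu^*-1}}=2\,\frac{\nu-2}{\nu}\left(\frac{\nu^2-\nu+1}{3(\nu-1)}\right)^{3/2}.
\end{equation}
It is optimal, for every $\nu$, among all convexifications by a pointwise change of the unknown. To compare the two relaxations we also find $\tilde\nu$ exactly. As $\nu\to2$,
\begin{equation}\label{asym}
\tilde\nu=\nu+\tfrac38(\nu-2)^2+O((\nu-2)^3),\qquad
\nu^*=\nu+\tfrac38(\nu-2)^3+O((\nu-2)^4).
\end{equation}
The improvement is strict exactly for $2<\nu<\nu_0:=2+2^{1/3}+2^{2/3}\approx4.847$. From $\nu_0$ on the two functions coincide, and they grow like $4\nu^3/27$. Some rounded values follow.
\[
\begin{array}{c|cccc}
\nu&\quad2.1\quad&\quad2.5\quad&\quad3\quad&\quad4\quad\\\hline
\tilde\nu&2.1038&2.597&3.411&5.958\\
\nu^*&2.1004&2.538&3.264&5.806
\end{array}
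\]

Section \ref{sec:red} recalls the description of barriers by $P_\nu$. Section \ref{sec:lin} constructs the linear relaxation and proves its optimality. Section \ref{sec:exact} computes $\tilde\nu$. Section \ref{sec:gap} exhibits cones on which the optimal and the relaxed values differ.

\section{Reduction to triples of derivatives}\label{sec:red}

For $\nu>2$ we use the abbreviations
\[
k=\nu-1,\qquad\kappa=\sqrt k,\qquad\gamma=\gamma(\nu)=\kappa-\kappa^{-1},\qquad\rho=\frac{\nu-2}{\nu}.
\]
The function $\gamma(\nu)$ is increasing. Call a $C^3$ function $f$ on $K^o$ \emph{normalized} if $f(tx)=f(x)-\log t$ for $t>0$. Let $M_\nu(K)$ be the set of normalized $f$ such that $\nu f$ is a barrier with parameter $\nu$.

The \emph{triple} of $f$ at a point $x$ in a direction $h$ is
\[
(m_1,m_2,m_3)=\left(f'(x)[h],\ f''(x)[h,h],\ \tfrac12f'''(x)[h,h,h]\right).
\]
As in the analysis of the entropic barrier \cite{BE}, it helps to treat derivatives as moments. We describe a triple by its central coordinates
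\[
p=m_1,\qquad\sigma^2=m_2-m_1^2,\qquad\mu=m_3-3m_1m_2+2m_1^3.
\]
If $\sigma^2>0$, we take $\sigma>0$ and call $\mu/\sigma^3$ the \emph{skewness}. Convex combinations always refer to the coordinates $m_j$. The combination with weights $\lambda_i$ has $p=\sum_i\lambda_ip_i$ and, with $d_i=p_i-p$,
\begin{equation}\label{mix}
\sigma^2=\sum_i\lambda_i(\sigma_i^2+d_i^2),\qquad\mu=\sum_i\lambda_i(\mu_i+3\sigma_i^2d_i+d_i^3).
\end{equation}
By logarithmic homogeneity, replacing $h$ by $sh-tx$ acts on triples by
\begin{equation}\label{shift}
(p,\sigma^2,\mu)\mapsto(sp+t,\ s^2\sigma^2,\ s^3\mu).
\end{equation}
This map is affine in the $m_j$.

Call a pair $(x,h)$ \emph{centered} if $x\in K^o$ and $x\pm h\in\partial K$. Every direction at $x$ has the form $sh-tx$ with $(x,h)$ centered and $s\ge0$. If $x(t)$, $t\in[-1,1]$, is an affinely parameterized chord of a compact section of $K$, then $h=tx+(1-t^2)\dot x$ makes the pair centered. For this pair
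\begin{equation}\label{chord}
p=(1-t^2)\frac{d}{dt}f(x(t))-t.
\end{equation}
Up to the factor $\frac12$ in $m_3$, the body of \cite{PH} is
\begin{equation}\label{body}
P_\nu=\left\{(m_1,m_2,m_3)\ \middle|\ \sigma/\kappa\le1\pm p\le\kappa\sigma,\quad|\mu|\le\gamma\sigma^3\right\}.
\end{equation}
The following lemma combines \cite[Theorem 2]{H22} and \cite[Theorem 1]{PH}.

\begin{lemma}\label{lem:known}
For a normalized function $f$ the following are equivalent:
\begin{itemize}
\item $f\in M_\nu(K)$;
\item $f$ tends to $+\infty$ at the boundary of a compact section of $K$, and $\sigma^2>0$, $|\mu|\le\gamma\sigma^3$ at every centered pair;
\item the triple of $f$ at every centered pair lies in $P_\nu$.
\end{itemize}
\end{lemma}

Accordingly, $\nu_{rel}(K)$ is the infimum of those $\nu>2$ for which some normalized function has its triples at all centered pairs in $\conv P_\nu$.

We shall need that essentially every point of $P_\nu$ comes from a barrier.

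\begin{lemma}\label{lem:real}
Let $x=(1,1)$, $h=(-1,1)$. Every triple which satisfies the inequalities in \eqref{body} strictly is the triple at $(x,h)$ of some $f\in M_\nu(\mathbb R_+^2)$ with $f(x)=0$.
\end{lemma}

\begin{proof}
We define $f$ on one half of the quadrant by homogeneity and by $f(x+t(x+h))=g(t)$, $t\ge0$, where $g(0)=0$ and $g'=-1/v$ for a positive function $v$. In the direction $x+h$ the first two central coordinates are $-1/v$ and $(v'-1)/v^2$, and the skewness is
\begin{equation}\label{skewv}
\frac{vv''}{2(v'-1)^{3/2}}-\frac{v'-2}{\sqrt{v'-1}}.
\end{equation}
By \eqref{shift} we need the central coordinates $(p-1,\sigma^2,\mu)$ at $t=0$. This determines $v(0)=1/(1-p)$, $v'(0)=1+\sigma^2/(1-p)^2$, and $v''(0)$. Since $1/k<v'(0)-1<k$, the second term of \eqref{skewv} at $t=0$ lies in $(-\gamma,\gamma)$. So does the whole expression.

Let $v''$ pass linearly from $v''(0)$ to $0$ on $[0,\epsilon]$ and vanish afterwards. Expression \eqref{skewv} is affine in $v''$, and $v,v'$ change by $O(\epsilon)$ on $[0,\epsilon]$. Hence for small $\epsilon$ the skewness stays in $(-\gamma,\gamma)$ for all $t\ge0$. As $t\to\infty$,
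\[
f(x+h+x/t)=g(t)+\log t=(1-1/v'(\epsilon))\log t+O(1)\to+\infty.
\]
Treat the other half in the same way, with $-h$ in place of $h$. The derivatives up to order three agree on the diagonal, and Lemma \ref{lem:known} applies.\qed
\end{proof}

\section{Relaxation to a linear problem}\label{sec:lin}

\subsection{The linear constraints}

Define
\[
b=\frac3{\gamma^2+3}=\frac{3k}{k^2+k+1},\qquad a=1+b,\qquad
c=\frac{b(1-b)}{2\rho}=\frac{6\rho(1-\rho^2)}{(3+\rho^2)^2}.
\]
Note that $0<c\le\frac13$. Equation \eqref{nustar} says that $\gamma^*:=\gamma(\nu^*)$ is given by
\begin{equation}\label{gstar}
\gamma^*=\frac{2\rho}{b^{3/2}}=\gamma\,\frac{(1+\gamma^2/3)^{3/2}}{(1+\gamma^2/4)^{1/2}}.
\end{equation}
This shows that $\nu^*>\nu$. It also gives the second expansion in \eqref{asym} and the growth rate $4\nu^3/27$.

\begin{definition}
Let $L_\nu(K)$ be the set of positive $C^3$ functions $\phi$ on $K^o$, homogeneous of degree $a$, whose derivatives $\phi_j=\phi^{(j)}(x)[h,\dots,h]$ satisfy at every centered pair
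\begin{equation}\label{LP}
|\phi_1|\le a\rho\,\phi_0,\qquad|\phi_3-3b(1-b)\phi_1|\le-2\rho\left(\frac3b\,\phi_2+a\phi_0\right).
\end{equation}
Put $\nu_{lin}(K)=\inf\{\nu>2\mid L_\nu(K)\ne\emptyset\}$.
\end{definition}

Thus $L_\nu(K)$ is a convex cone defined by linear inequalities. Write $\phi=e^{-af}$, so that $f$ is normalized. Differentiation gives
\[
-\frac{\phi_1}{a\phi_0}=p,\qquad-\frac{\phi_2}{a\phi_0}=\sigma^2-bp^2,\qquad
-\frac{\phi_3}{2a\phi_0}=\mu+\frac{1-b}2\,p\,(3\sigma^2-bp^2).
\]
Hence \eqref{LP} is equivalent to
\begin{equation}\label{LP2}
|p|\le\rho,\qquad|\mu/\rho+cT|\le R,
\end{equation}
where
\[
R=3\sigma^2/b-3p^2-1,\qquad T=p\,(3\sigma^2/b-p^2-3).
\]

\begin{lemma}\label{lem:outer}
Every triple in $P_\nu$ satisfies \eqref{LP2}.
\end{lemma}

\begin{proof}
From $1\pm p\le\kappa\sigma\le k(1\mp p)$ we get $|p|\le\rho$. Let $N=\kappa+\kappa^{-1}=\gamma/\rho$, so that $N^2-1=3/b$. For $y=1\pm p$ we have the identity
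\begin{equation}\label{factor}
\begin{aligned}
(N\sigma+y)(\kappa\sigma-y)(y-\sigma/\kappa)&=(N^2-1)\sigma^2y-N\sigma^3-y^3\\
&=R-N\sigma^3\pm T.
\end{aligned}
\end{equation}
All three factors on the left are nonnegative on $P_\nu$. Therefore $|\mu/\rho+cT|\le N\sigma^3+|T|\le R$.\qed
\end{proof}

\begin{lemma}\label{lem:inner}
Condition \eqref{LP2} implies $\sigma^2>0$ and $|\mu|\le\gamma^*\sigma^3$.
\end{lemma}

\begin{proof}
Since $R\ge0$, we can write $\sigma^2=bs^2$ with $s\ge1/\sqrt3$. Then
\[
2s^3-R=(2s+1)(s-1)^2+3p^2.
\]
Using $c\le\frac13$ and $|p|\le1$ we get
\[
c|T|\le|p|\,|s^2-1|+\tfrac13p^2\le(s-1)^2+2|p|\,|s-1|+\tfrac13p^2\le\tfrac32(s-1)^2+\tfrac73p^2.
\]
The last expression is at most $2s^3-R$. Hence $|\mu|\le\rho(R+c|T|)\le2\rho s^3=\gamma^*\sigma^3$.\qed
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
Let $K$ be a regular cone, $\nu>2$, and $f$ a normalized function. Then
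\[
f\in M_\nu(K)\quad\Longrightarrow\quad e^{-af}\in L_\nu(K)\quad\Longrightarrow\quad f\in M_{\nu^*(\nu)}(K).
\]
In particular, $\nu_{lin}(K)\le\nu_{opt}(K)\le\nu^*(\nu_{lin}(K))$.
\end{theorem}

\begin{proof}
The first implication follows from Lemmas \ref{lem:known} and \ref{lem:outer}. For the second, by Lemmas \ref{lem:known} and \ref{lem:inner} only the growth of $f$ at the boundary needs proof. We argue as in \cite[Lemma 5]{PH}. Fix an interior point $x_0$ of a compact section. On every chord through $x_0$, \eqref{chord} and $|p|\le\rho$ give
\[
\frac{df}{dt}\ge\frac{t-\rho}{1-t^2}=\frac{1-\rho}{2(1-t)}-\frac{1+\rho}{2(1+t)}.
\]
The parameter $t_0$ of $x_0$ is bounded away from $\pm1$, uniformly over these chords. Hence $f\ge-\frac{1-\rho}2\log(1-t)-C$ for $t\ge t_0$, with $C$ independent of the chord, and $f$ tends to $+\infty$ at the boundary. The last assertion follows from the continuity of $\nu^*$.\qed
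\end{proof}

Infeasibility of \eqref{LP} thus proves $\nu_{opt}\ge\nu$, while any solution $\phi$ gives the barrier $-(\nu^*/a)\log\phi$ with parameter $\nu^*$. This is all that a bisection on $\nu$ requires.

\subsection{Optimality}

Let $A,B\in P_\nu$ be the triples with $p=0$, $\mu=\gamma\sigma^3$, and $\sigma=\kappa$, $\sigma=\kappa^{-1}$, respectively. Expression \eqref{factor} vanishes at both. By \eqref{mix}, on the whole segment $[A,B]$ we then have $p=0$ and $\mu=\rho(3\sigma^2/b-1)$. Since $1/k<b<k$, it follows that
\begin{equation}\label{AB}
\max_{[A,B]}\ \mu/\sigma^3=\gamma^*,\qquad\text{attained at }\sigma^2=b.
\end{equation}
No pointwise change of the unknown removes this segment.

\begin{theorem}\label{thm:opt}
Let $K=\mathbb R^2_+$ and $\nu>2$. Let $\Psi(x,y)$ be a $C^3$ function on $K^o\times\mathbb R$ with $\partial\Psi/\partial y\ne0$, and write $\Psi[f](x)=\Psi(x,f(x))$. If a convex set $\mathcal C$ of functions satisfies
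\[
\Psi[M_\nu(K)]\subset\mathcal C\subset\Psi[M_{\nu'}(K)],
\]
then $\nu'\ge\nu^*(\nu)$.
\end{theorem}

\begin{proof}
Take triples $A',B'$ with $p=0$, close to $A,B$, which satisfy \eqref{body} strictly. Realize them at $(x,h)$ by functions $f_1,f_2$ as in Lemma \ref{lem:real}. For $\lambda\in[0,1]$ there is $f\in M_{\nu'}(K)$ with $\Psi[f]=\lambda\Psi[f_1]+(1-\lambda)\Psi[f_2]$.

The functions $f_1,f_2$ have the same value and first derivative at $x$, and hence so does $f$. When these two data are fixed, the chain rule expresses the second and third derivatives of $\Psi[f]$ along $h$ as an invertible affine function of $(m_2,m_3)$. Thus the triple of $f$ is $\lambda A'+(1-\lambda)B'$, and its skewness is at most $\gamma(\nu')$. Let $A'\to A$, $B'\to B$ and use \eqref{AB}.\qed
\end{proof}

\section{Exact calculation of $\tilde\nu$}\label{sec:exact}

A triple with $\sigma>0$ and $\mu=\gamma\sigma^3$ is the moment sequence of a two-point distribution:
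\begin{equation}\label{atoms}
\nu m_j=y^j+kz^j\quad(j=1,2,3),\qquad y=p+\kappa\sigma,\quad z=p-\sigma/\kappa.
\end{equation}
Here $|y|,|z|\le\sqrt{\nu m_2}$. Hence every triple of skewness at most $\gamma(\nu)$ satisfies
\begin{equation}\label{ratio}
m_3\le\sqrt\nu\,m_2^{3/2},
\end{equation}
and equality holds if $\mu=\gamma\sigma^3$ and $z=0$.

\begin{lemma}\label{lem:two}
The maximal skewness on $\conv P_\nu$ equals $\gamma(\tilde\nu)$. Moreover, $\sqrt{\tilde\nu}$ is the maximum of $m_3/m_2^{3/2}$ over convex combinations of two triples with
\begin{equation}\label{compat}
\mu_i=\gamma\sigma_i^3,\qquad\sigma_1\ge\sigma_2>0,\qquad|p_1-p_2|\le\kappa\sigma_2-\sigma_1/\kappa.
\end{equation}
\end{lemma}

\begin{proof}
Write the maximal skewness as $\gamma(\nu')$. Clearly $\tilde\nu\ge\nu'$. By the symmetry $h\mapsto-h$ the minimal skewness is $-\gamma(\nu')$. By Lemma \ref{lem:known}, convex combinations of functions in $M_\nu(\mathbb R^2_+)$ therefore lie in $M_{\nu'}(\mathbb R^2_+)$, and their triples at centered pairs lie in $P_{\nu'}$. The triples in Lemma \ref{lem:real} are dense in $P_\nu$. Hence $\conv P_\nu\subset P_{\nu'}$ and $\tilde\nu=\nu'$.

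By \eqref{ratio}, applied with $\tilde\nu$, the maximum of $m_3/m_2^{3/2}$ over all images of $\conv P_\nu$ under the maps \eqref{shift} with $s>0$ is attained and equals $\sqrt{\tilde\nu}$. In the $(m_2,m_3)$-plane a maximizer is a boundary point of the convex hull of a compact set. It is therefore a combination of two points of this set. Both have $\mu_i=\gamma\sigma_i^3$, because otherwise $m_3$ could be increased.

Two such triples lie in a common image of $P_\nu$ if and only if the two intervals $[p_i+\sigma_i/\kappa,p_i+\kappa\sigma_i]$ intersect and the two intervals $[p_i-\kappa\sigma_i,p_i-\sigma_i/\kappa]$ intersect. The common points are $t+s$ and $t-s$. For $\sigma_1\ge\sigma_2$ this is the last condition in \eqref{compat}.\qed
\end{proof}

Put $\theta=(k^2-4k-1)/\nu^2$ and
\[
\Lambda(u)=\frac{k-3u+3u^2+\theta u^3}{k-2u+u^2}.
\]
Note that $\nu<\nu_0$ is equivalent to $2k^3<\nu^3$.

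\begin{lemma}\label{lem:quartic}
If $\nu\ge\nu_0$, then $\Lambda$ has no critical point in $(1,k)$. If $\nu<\nu_0$, it has exactly one, which is its maximizer on $[1,k]$.
\end{lemma}

\begin{proof}
The numerator of $\Lambda'$ is
\[
S(u)=\theta u^2\left((u-2)^2+3k-4\right)+3u(k-u)+k(u-1).
\]
If $\theta\ge0$, then $k>4$, so $\nu>\nu_0$, and $S>0$ on $(1,k)$. Otherwise $-1<\theta<0$, and $S''=12\theta(u-1)^2+6\theta(k-2)-6<0$. The claim then follows from the concavity of $S$ and the values
\[
S(1)=3(k-1)(1+\theta)>0,\qquad S(k)=k(k-1)^2(2k^3-\nu^3)/\nu^2.
\]
\qed
\end{proof}

\begin{theorem}\label{thm:exact}
For $\nu\ge\nu_0$ we have $\tilde\nu=\nu^*$. For $2<\nu<\nu_0$ we have
\begin{equation}\label{tilde}
\tilde\nu=\frac{4\nu\alpha^3}{27(\alpha-1)}>\nu^*,\qquad\alpha=\max_{1\le u\le k}\Lambda(u).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{AB} we have $\tilde\nu\ge\nu^*>\nu$. Take a maximizing combination in Lemma \ref{lem:two}, with weights $\lambda,1-\lambda$. Its skewness is $\gamma(\tilde\nu)$. Set $u=\sigma_1/\sigma_2$, which lies in $[1,k]$ by \eqref{compat}.

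If $u=1$, then $\Delta=p_1-p_2$ satisfies $|\Delta|\le\gamma\sigma_1$. By \eqref{mix}, $\sigma^2=\sigma_1^2+\lambda(1-\lambda)\Delta^2$ and
\[
\mu\le\gamma\sigma_1^3+\lambda(1-\lambda)|\Delta|^3\le\gamma\sigma_1\sigma^2\le\gamma\sigma^3.
\]
This contradicts $\tilde\nu>\nu$. If $u=k$, then the two triples are images of $A,B$ under one map \eqref{shift}, and $\tilde\nu=\nu^*$ by \eqref{AB}.

Suppose $1<u<k$. In the $(m_2,m_3)$-plane the segment joining the two triples lies on or below the curve $m_3=\sqrt{\tilde\nu}\,m_2^{3/2}$. It touches the curve, and by \eqref{ratio} not at an endpoint. Hence it is part of a tangent $m_3=\alpha m_2-\beta$, where $\alpha,\beta>0$ and $\tilde\nu=4\alpha^3/(27\beta)$. No small perturbation respecting \eqref{compat} can lift one endpoint above this tangent while the other is kept fixed, since the new segment would pass above the point of tangency. So each endpoint is a constrained local maximizer of
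\[
\nu(m_3-\alpha m_2)=g(y)+kg(z),\qquad g(t)=t^3-\alpha t^2,
\]
with $y>z$ as in \eqref{atoms}. The only local maximizer of $g$ is $0$, and $g$ increases on $(-\infty,0)$. The constraints read
\[
\text{(i)}\ \ y_2\ge p_1+\sigma_1/\kappa,\qquad\text{(ii)}\ \ z_1\ge p_2-\kappa\sigma_2,
\]
and at most one is active because $u<k$.

If (i) were inactive, then $y_1$ could move freely, whence $y_1=0>z_1$. Increasing $z_1$ would then be feasible and would increase $g(z_1)$. So (i) is active and (ii) is not. Now $z_2$ moves freely, whence $z_2=0$. Scale so that $y_2=1$. The second triple then has $m_2=m_3=1/\nu$, which gives $\beta=(\alpha-1)/\nu$. The first has $\sigma_1=u\kappa/\nu$ and $p_1=1-u/\nu$, so that
\[
\nu m_2-1=k-2u+u^2,\qquad\nu m_3-1=k-3u+3u^2+\theta u^3.
\]
Hence $\alpha=\Lambda(u)$, and varying $u$ shows $\Lambda'(u)=0$. By Lemma \ref{lem:quartic} this case requires $\nu<\nu_0$, and it yields the formula in \eqref{tilde}.

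It remains to show that $\tilde\nu>\nu^*$ for $\nu<\nu_0$, which also excludes $u=k$ in this range. Let $\lambda$ now be the weight of $A$ at the maximum \eqref{AB}. Keeping the weights, replace $A$ by the triple with $p=e$, $\sigma=\kappa(1-e)$, $\mu=\gamma\sigma^3$. It lies in $P_\nu$ for small $e>0$. By \eqref{mix}, the derivative at $e=0$ of $\mu-\gamma^*\sigma^3$ for the combination is
\[
3\lambda\left(k-b-k(k-1)+\frac{2\rho k}b\right)=\lambda\,\frac{(k-1)(k+2)(\nu^3-2k^3)}{\nu(k^2+k+1)}>0.
\]
So the skewness exceeds $\gamma^*$ for small $e>0$.\qed
\end{proof}

To obtain the first expansion in \eqref{asym}, put $\delta=\nu-2$ and $u=1+\delta\xi$, $\xi\in[0,1]$. Then $\theta=-1+\delta/2+O(\delta^3)$ and $\Lambda(u)=\frac32(1+\delta\xi(1-\xi))+O(\delta^2)$. Thus $\alpha=\frac32(1+e)$ with $e=\delta/4+O(\delta^2)$, and $\tilde\nu/\nu=(1+e)^3/(1+3e)=1+\frac3{16}\delta^2+O(\delta^3)$.

\section{The gap between the optimal values}\label{sec:gap}

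The functions $\tilde\nu$ and $\nu^*$ describe the worst feasible point of a relaxation. The relaxed value could conceivably be much closer to $\nu_{opt}$ than they suggest. We now show that the quadratic order of $\tilde\nu-\nu$ near $2$ and the cubic growth at infinity are both attained by the values.

In both examples we use functions $f=-\frac12\log Q$. If primes denote derivatives along a line, then in the direction of this line
\begin{equation}\label{Q}
p=-\frac{Q'}{2Q},\qquad\sigma^2=\frac{Q'^2-2QQ''}{4Q^2},\qquad\mu=-\frac{Q'''}{4Q}.
\end{equation}

\subsection{Power cones}

For $0<q\le\frac12$ the cone $\{x,y\ge0,\ |z|\le x^{1-q}y^{q}\}$ has optimal parameter $3/(1+q)$ \cite[Theorem 1.1]{ZFD}. Let $K_\epsilon$ be this cone for $q=(1-3\epsilon)/2$, so that $\nu_{opt}(K_\epsilon)=2/(1-\epsilon)$.

\begin{theorem}\label{thm:power}
There are constants $c_1,c_2>0$ such that for all small $\epsilon>0$
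\[
\nu_{opt}(K_\epsilon)-\nu_{rel}(K_\epsilon)\ge c_1\epsilon^2,\qquad\nu_{opt}(K_\epsilon)-\nu_{lin}(K_\epsilon)\le c_2\epsilon^3.
\]
\end{theorem}

\begin{proof}
The second inequality follows from Theorem \ref{thm:main} and \eqref{asym}. For the first, fix $\delta\in(0,1)$, to be chosen later, and define $\nu$ by $\gamma=2\epsilon-\delta\epsilon^2$. Since $\gamma(\nu_{opt})=2\epsilon+O(\epsilon^3)$, it suffices to prove $\nu_{rel}\le\nu$ for small $\epsilon$. We use a function of the type considered by Chares \cite{Ch}, namely $f=-\frac12\log Q$ with
\[
Q=xy\,(x/y)^s-z^2(x/y)^t,\qquad s=\epsilon-\delta\epsilon^2,\quad t=s-3\epsilon.
\]
It tends to $+\infty$ at $\partial K_\epsilon$. Denote its skewness by $\Sigma$.

\emph{Location of the largest skewness.} We work on the section $x=1+\xi$, $y=1-\xi$. The diagonal automorphisms of $K_\epsilon$ change $f$ only by constants and move any interior point to the line $\xi=0$ of this section. On the part $|\xi|\le\frac23$ of the section, $Q=1-\xi^2-z^2+O(\epsilon)$ in the $C^3$ norm. By \eqref{Q} we have there
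\begin{equation}\label{decay}
\sigma^2>0,\qquad|\Sigma|\le C\epsilon\sqrt Q
\end{equation}
with an absolute constant $C$.

Consider the point $(0,z)$ and the direction $(\dot\xi,\dot z)=(w\cos\vartheta,w^2\sin\vartheta)$, where $w=\sqrt{1-z^2}$. If $w\le1/C$, then $|\Sigma|\le\epsilon$. Uniformly for $w\ge1/C$ we have $\sigma=1+O(\epsilon)$ and $Q'''=-(8s+4tz^2)\dot\xi^3-12t\dot\xi\dot z^2+O(\epsilon^2)$. Hence
\[
\Sigma/\epsilon=2w^3\cos3\vartheta+O(\epsilon),
\]
and this function is smooth in $(\epsilon,z,\vartheta)$. Its leading term attains its maximum only at $z=0$, $\vartheta\in\{0,\pm2\pi/3\}$, and these maxima are non-degenerate. The maximum of $\Sigma$ near each of these points therefore differs from the value at the point by $O(\epsilon^3)$. At $z=0$ we have exactly
\[
\mu=2s(1-s^2)\cos^3\vartheta+3t\cos\vartheta\sin^2\vartheta,\qquad\sigma^2=1-s^2\cos^2\vartheta.
\]
So, up to $O(\epsilon^3)$, the maximum is $2\epsilon-2\delta\epsilon^2$ near $\vartheta=0$ and $2\epsilon+\frac{11}8\delta\epsilon^2$ near $\vartheta=\pm2\pi/3$. As $\Sigma$ is odd in the direction, we get
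\begin{equation}\label{excess}
|\Sigma|\le\gamma+3\delta\epsilon^2\quad\text{everywhere}.
\end{equation}

If $|\Sigma|\le\gamma$ along a whole chord, then its triples at centered pairs lie in $P_\nu$, by Lemma \ref{lem:known} for the cone over this chord. Every other chord is, after an automorphism, within $o(1)$ of a diameter of the unit disc at angle $\pm2\pi/3$ to the $\xi$-axis. Such a chord lies in $|\xi|\le\frac23$. We consider it from now on.

\emph{The first two derivatives on this chord.} Let $\tau$ be arc length in the metric $\sigma$, and put $\omega=(1-p)/\sigma$ at centered pairs. By \eqref{excess} and Lemma \ref{lem:known}, $p=O(\epsilon)$ and $\sigma=1+O(\epsilon)$ at these pairs. In particular the chord has infinite length in both directions. Differentiation gives (cf.\ \cite[Section 4]{H22})
\[
\frac{d\omega}{d\tau}=\omega^2-1-\omega\Sigma=2(\omega-1)-\Sigma+O(\epsilon^2).
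\]
As $\omega$ is bounded, $\omega(\tau_0)-1=\int_0^\infty e^{-2\tau}\Sigma(\tau_0+\tau)\,d\tau+O(\epsilon^2)$. By \eqref{decay}, $|\Sigma|\le\epsilon$ outside the part of the chord where $Q\ge C^{-2}$. The length of this part is at most an absolute constant $\ell$. So $|\omega-1|\le(1-e^{-2\ell}/2)\epsilon+O(\epsilon^2)$. Using both orientations we obtain, with $\eta=e^{-2\ell}/3$,
\begin{equation}\label{slack}
\left|(1\pm p)/\sigma-1\right|\le(1-\eta)\epsilon.
\end{equation}

\emph{Membership in the convex hull.} Put $e=\eta\epsilon/4$ and $\sigma_0^2=\sigma^2-2e^2$. Consider the two triples with $p_\pm=p\pm e$, $\sigma_\pm=\sigma_0\pm e$, $\mu_\pm=\gamma\sigma_\pm^3$. They lie in $P_\nu$ by \eqref{slack}, because $\kappa^{\pm1}=1\pm\epsilon+O(\epsilon^2)$. By \eqref{mix} their midpoint has the given $p$ and $\sigma$, and its third central coordinate is
\[
\gamma(\sigma_0^3+3\sigma_0e^2)+6\sigma_0e^2=\gamma\sigma^3+\tfrac38\eta^2\epsilon^2+O(\epsilon^3).
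\]
The choice $p_\pm=p\mp e$, $\mu_\pm=-\gamma\sigma_\pm^3$ gives the opposite value. If $\delta<\eta^2/8$, then by \eqref{excess} the triple of $f$ lies between these two midpoints, and hence in $\conv P_\nu$.\qed
\end{proof}

\subsection{Cones of large dimension}

Fix an even $C^3$ function $\chi$ and a constant $H$ such that
\[
\chi(t)=t^2/4\ \text{ for }|t|\le2,\qquad\chi(3)=200,\qquad\tfrac12\le\chi''\le H,\qquad|\chi'''|\le H.
\]
For positive integers $r,d$ define
\[
\psi(y)=r^{-2}\sum_j\chi(ry_j),\qquad D=\{y\in\mathbb R^{r^2d}\mid\psi(y)\le1\}.
\]
The body $D$ lies in the Euclidean ball of radius $2$. Let $K_0$ be the cone over $D$, and let $K_{r,d}=K_0^r$. The choice of a separable function whose Hessian varies on a fine scale follows an idea of Nemirovskii and Semenov \cite{NS}. Coordinatewise lower bounds on the barrier parameter were used for $\ell_p$ balls in \cite{BCLL}.

\begin{lemma}\label{lem:lower}
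For every $r$ and all large enough $d$ we have $\nu_{opt}(K_{r,d})\ge r^3/100$.
\end{lemma}

\begin{proof}
Let $F$ be a barrier with parameter $\nu\le r^3$, and restrict it to the affine section $D^r$. We use the following standard facts \cite{NN,N18}. A barrier does not increase along directions in its cone, and $F'(y)[y'-y]\le\nu$ for $y'\in D^r$. Further, if $g(t)=F(y+tu)$ and $\tau=\sqrt{g''(0)}$, then for $t\ge0$
\begin{equation}\label{sc}
\tau t-\log(1+\tau t)\le g(t)-g(0)-tg'(0)\le-\tau t-\log(1-\tau t).
\end{equation}
The lower bound holds on the domain of $g$. The upper bound holds if $\tau t<1$, and such $t$ belong to the domain.

Split the coordinates into $r^3$ blocks of size $d$, with $r^2$ blocks in each factor. Let $ru_i$ be a uniformly random coordinate vector of block $i$, chosen independently. Call $y=\sum_is_iu_i$ with $s_i\in\{0,1,3\}$ a \emph{node} if it is interior to $D^r$. This property depends only on the coefficients $s_i$.

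At a node, the value of $\psi$ in each factor is a multiple of $1/(4r^2)$, and hence at most $1-1/(4r^2)$. Since $|\nabla\psi|\le2H$ on $D$, the distance of a node to the boundary is at least $1/(8Hr^2)$. Thus $|\nabla F(y)|\le8Hr^5$. If $s_i=0$, then $u_i$ is independent of $y$, and the expectation of $(F'(y)[u_i])^2$ is at most $(8Hr^5)^2/d$. The number of coefficient patterns does not depend on $d$. So for large $d$ we can fix the $u_i$ such that
\[
|F'(y)[u_i]|\le1/200\quad\text{for all $i$ and all nodes $y$ with $s_i=0$}.
\]

Start at the node $y^0=\sum_iu_i$ and modify the coefficients one after another. At step $i$ let $y$ be the current node with $s_i$ changed from $1$ to $0$, and apply \eqref{sc} with $u=u_i$.
\begin{itemize}
\item If $\tau\ge\frac14$, set $s_i=0$. Then $F$ decreases by at least $\frac14-\log\frac54-\frac1{200}>\frac1{50}$.
\item If $\tau<\frac14$, set $s_i=3$. The new point is a node, and $F$ increases by at most $\log4-\frac34+\frac4{200}<1$.
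\end{itemize}
The final point $y^1$ is a node and $\chi(3)=200$, so the second case occurs at most $r^3/200$ times. Therefore
\[
F(y^0)-F(y^1)\ge\left(\tfrac{199}{200}\cdot\tfrac1{50}-\tfrac1{200}\right)r^3=0.0149\,r^3.
\]
On the other hand, $2y^0$ and $-y^1$ lie in $D^r$. Write $y^0$ as the midpoint of $0$ and $2y^0$, and $0$ as the midpoint of $\pm y^1$. Monotonicity and logarithmic homogeneity give $F(y^0)\le F(0)+\nu\log2\le F(y^1)+\nu\log4$. Hence $\nu\ge r^3/100$.\qed
\end{proof}

\begin{lemma}\label{lem:upper}
There is an absolute constant $C_0$ such that $\nu_{rel}(K_{r,d})$ and $\nu_{lin}(K_{r,d})$ are at most $C_0r$ for all $r,d$.
\end{lemma}

\begin{proof}
Constants $C$, and those implicit in $\asymp$, depend only on $H$. Let $f_0$ be the normalized function on $K_0$ which equals $-\frac12\log Q$ on $D$, where $Q=1-\psi$. On a chord parameterized by $t\in[-1,1]$ with velocity $v$ we have $|v|\le2$, $Q(\pm1)=0$, $\frac12|v|^2\le-Q''\le H|v|^2$, and $|Q'''|\le Hr|v|^3$. Consequently $|Q'|\le2H|v|^2$ and
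\[
\tfrac14|v|^2(1-t^2)\le Q\le\tfrac H2|v|^2(1-t^2).
\]
Strong concavity of $Q$ gives
\begin{gather*}
Q'^2-2QQ''\ge Q'^2+|v|^2Q\ge|v|^2\max Q\ge\tfrac14|v|^4,\\
2Q+(1-t)Q'\ge Q+\tfrac14|v|^2(1-t)^2\ge\tfrac12|v|^2(1-t).
\end{gather*}
By \eqref{chord}, at the centered pair $1-p=(1+t)(2Q+(1-t)Q')/(2Q)\ge1/(2H)$, and likewise for $1+p$. Together with \eqref{Q} and \eqref{shift} this shows that at centered pairs of $K_0$
\begin{equation}\label{factorbounds}
\sigma\asymp1,\qquad1\pm p\asymp1,\qquad|\mu|\le Cr.
\end{equation}

Let $f$ be the average of the $r$ copies of $f_0$, and let $(x,h)$ be a centered pair of $K_{r,d}$. Write its components as $h_j=s_jh_j^0-t_jx_j$ with $(x_j,h_j^0)$ centered and $s_j\ge0$, and put $l_j^\pm=t_j\pm s_j$. Then $\max_jl_j^+=1$ and $\min_jl_j^-=-1$. By \eqref{factorbounds} the triple of $f_0$ at $(x_j,h_j)$ satisfies
\[
\sigma_j\asymp l_j^+-p_j\asymp p_j-l_j^-,\qquad|\mu_j|\le Cr\sigma_j^2.
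\]
The triple of $f$ is given by \eqref{mix} with weights $1/r$. We claim that
\begin{equation}\label{star}
\frac1{Cr}\le\sigma^2\le C(1-|p|),\qquad|\mu|\le Cr\sigma^2.
\end{equation}
For suitable $i,j$ we have $2=l_i^+-l_j^-\le C\sigma_i+|d_i|+|d_j|+C\sigma_j\le C\sqrt r\,\sigma$, which is the first bound. For the second,
\[
\sigma^2\le\frac1r\sum_j\left(\sigma_j^2+(1\pm p_j)^2\right)\le\frac Cr\sum_j(1\pm p_j)=C(1\pm p).
\]
The third follows from \eqref{mix} and $|d_j|\le2$.

Now let $\nu=C_0r$ with $C_0$ large. Then \eqref{star} gives $|p|\le\rho$. Since $3/b\ge\nu$ and $c\le\frac13$, it also gives $R-c|T|\ge\frac23\nu\sigma^2-6\ge|\mu|/\rho$. Thus \eqref{LP2} holds and $\nu_{lin}\le\nu$.

To show that the triple lies in $\conv P_\nu$, put $\lambda=\sigma^2/(4k)$. Combine, with weights $\lambda$ and $1-\lambda$, the triples with central coordinates $(0,k,\mu')$ and $(\hat p,\hat\sigma^2,0)$, where
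\[
|\mu'|\le k(k-1),\qquad\hat p=\frac p{1-\lambda},\qquad\hat\sigma^2=\frac{3\sigma^2}{4(1-\lambda)}-\lambda\hat p^2.
\]
The first triple lies in $P_\nu$. For large $C_0$, \eqref{star} gives $1-|\hat p|\ge(1-|p|)/2$ and $\sigma^2/2\le\hat\sigma^2\le\sigma^2$, and it makes $\kappa\hat\sigma$ as large as we wish. Since $\hat\sigma/\kappa\le2C(1-|\hat p|)/(\kappa\hat\sigma)$, the second triple lies in $P_\nu$ too. By \eqref{mix} the combination has the given $p$ and $\sigma$. Its third central coordinate is $\lambda\mu'$ plus a term of modulus at most $3\sigma^2$ which does not depend on $\mu'$. As $\lambda\mu'$ takes all values of modulus up to $(k-1)\sigma^2/4$, we can match $\mu$. Hence $\nu_{rel}\le\nu$.\qed
\end{proof}

The two lemmas together give the following result.

\begin{theorem}\label{thm:cubic}
There are a constant $c_3>0$ and regular cones $K$ with arbitrarily large optimal parameter such that
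\[
\nu_{opt}(K)\ge c_3\max\{\nu_{rel}(K),\nu_{lin}(K)\}^3.
\]
\end{theorem}

So no other way of turning solutions of these relaxations into barriers can lower the exponent $3$ in Theorems \ref{thm:main} and \ref{thm:exact}.

\section{Conclusion}

The linear inequalities \eqref{LP} are necessary for a barrier with parameter $\nu$ and sufficient for a barrier with parameter $\nu^*(\nu)$, and no pointwise change of the unknown does better. Near $\nu=2$ they lower the error of the relaxation of \cite{PH} from second to third order, both in the guarantee and in the values on power cones. The linear problem is still infinite-dimensional, and we have not analysed its discretization. We also do not know whether the bound $\nu_{opt}\le\nu^*(\nu_{lin})$ is sharp for each individual value of $\nu_{lin}$.

\end{document}
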